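# A Short Proof of Stable Recovery with Non-Gaussian Noise and Partial Support Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Abou Saleh, Alajaji and Chan showed that weighted $\ell_p$ minimization ($0<p\le 1$) under an $\ell_q$ fidelity constraint ($2\le q<\infty$) is stable when the noise is bounded and the extended restricted isometry constants of the sensing matrix are small enough. We give a short, self-contained proof of their theorem over its whole parameter range, with constants no larger than theirs. The proof tests the tangent plane of the fidelity norm against one sparse vector, so the error is never partitioned into blocks. Beyond convexity, it needs only a second-derivative bound for the $\ell_q$ norm, which is proved in place. For $q\ge3$, convexity alone recovers the original bound.**

***Index Terms*—Compressed sensing, non-Gaussian noise, partial support information, restricted isometry property, weighted $\ell_p$ minimization.**

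## I. INTRODUCTION

Compressed sensing estimates a nearly sparse vector $\mathbf x\in\mathbb R^N$ from $M<N$ noisy measurements $\hat{\mathbf y}=\Phi\mathbf x+\mathbf n$ [1], [2]. When $\Phi$ acts almost isometrically on sparse vectors, which is the restricted isometry property (RIP), minimizing the $\ell_1$ norm under an $\ell_2$ bound on the residual gives a stable estimate [2], [3].

An estimate of the support can be exploited by lowering the weights of the corresponding coordinates. This is analyzed in [4] for the $\ell_1$ objective and in [5] for the $\ell_p$ objective. Noise such as quantization error can be modeled by measuring the residual in an $\ell_q$ norm. Jacques, Hammond and Fadili [6] prove stability of the resulting basis pursuit dequantizing (BPDQ) program under an extended RIP. Abou Saleh, Alajaji and Chan [7] combine these settings in a single theorem.

The proof in [7] partitions the error into blocks and pairs each block with the duality mapping of $\ell_q$. Each pairing is bounded by a lemma imported from [6], which in turn rests on the 2-smoothness of $\ell_q$. The same scheme is used in [8], and the theorem is extended to block-sparse signals in [9]. Other analyses of $\ell_q$-constrained recovery [10], [11] use different conditions and constants. We know of no other proof of the theorem in [7].

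In this letter, we prove that theorem using only convexity, Hölder's inequality and Taylor's formula. A single sparse test vector replaces the blocks, and a single inequality supplies both of the required isometry estimates. Section II states the result, Section III compares the two arguments and credits their ingredients, and the Appendix contains the complete proof.

## II. STABILITY OF WEIGHTED BPDQ

As in [7], the sparsity basis is the canonical one. Throughout, $0<p\le1$, $2\le q<\infty$ and $0\le w\le1$.

*Definition 1 ([6]):* Fix $\mu>0$. The matrix $\Phi$ satisfies $\mathrm{RIP}_{q,2}$ of order $k$ with constant $\delta_k\in[0,1]$ if every $k$-sparse $\mathbf b$ obeys
$$
(1-\delta_k)\|\mathbf b\|_2^2\le\mu^{-2}\|\Phi\mathbf b\|_q^2\le(1+\delta_k)\|\mathbf b\|_2^2 .
$$

Let $T_0$ be the support of a best $K$-term approximation $\mathbf x_K$ of $\mathbf x$, and let $\tilde T\subseteq\{1,\dots,N\}$ be a support estimate. Put $w_i=w$ on $\tilde T$ and $w_i=1$ elsewhere. Given $e\ge\|\mathbf n\|_q$, the decoder returns a global minimizer of
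$$
\min_{\hat{\mathbf x}}\ \sum_{i=1}^N w_i^p|\hat x_i|^p\quad\text{subject to}\quad\|\Phi\hat{\mathbf x}-\hat{\mathbf y}\|_q\le e. \tag{1}
$$

*Theorem 1:* Write $|\tilde T|=\rho K$ and $|\tilde T\cap T_0|=\alpha\rho K$. Let $a\ge\max\{1,(1-\alpha)\rho\}$, with $aK$ an integer. Let $\Phi$ satisfy $\mathrm{RIP}_{q,2}$, for a common $\mu$, with constants
$$
\delta'=\delta_{aK},\qquad\delta=\delta_{(a+1)K},\qquad\Delta=\delta_{(2a+1)K}.
$$
With $\bar q=q-2$, set $c=\min\{c',c''\}$, where
$$
c'=\big[(\delta+\Delta)\big(\delta'+\Delta+\bar q(1+\delta')\big)\big]^{1/2},\qquad c''=\Delta+\bar q\,\frac{1+\Delta}{2}. \tag{2}
$$
Set $\gamma=w^p+(1-w^p)a^{\frac p2-1}(1+\rho-2\alpha\rho)^{1-\frac p2}$ and suppose that
$$
(1-\delta)^p-c^p\gamma>0. \tag{3}
$$
Then every minimizer $\hat{\mathbf x}$ of (1) obeys
$$
\|\mathbf x-\hat{\mathbf x}\|_2^p\le C_0\,\frac{e^p}{\mu^p}+C_1\,\tilde w\,K^{\frac p2-1}, \tag{4}
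$$
where $\tilde w=w^p\|\mathbf x-\mathbf x_K\|_p^p+(1-w^p)\|\mathbf x_{\tilde T^c\cap T_0^c}\|_p^p$ and
$$
C_0=\frac{2^p(1+\gamma)(1-\delta)^{p/2}}{(1-\delta)^p-c^p\gamma},\qquad
C_1=\frac{2c^p(1+\gamma)a^{\frac p2-1}}{(1-\delta)^p-c^p\gamma}+2a^{\frac p2-1}. \tag{5}
$$

*Remark 1:* Theorem 1 contains [7, Theorem 1]. That result is the same statement with $(1+\delta)^{p/2}$ in the numerator of $C_0$, and with $c$ replaced by
$$
c_q=\min\Big\{c',\ \Big[c''\Big(\Delta+\bar q\,\frac{2+\delta'+\Delta}{2}\Big)\Big]^{1/2}\Big\}. \tag{6}
$$
The factor multiplying $c''$ in (6) is at least $c''$, so $c\le c_q$. Hence the hypothesis of [7] implies (3), and the constants (5) are at most those of [7]. The integrality of $aK$ is implicit in [7], where the blocks have $aK$ elements.

*Remark 2:* Theorem 1 also holds with $c$ replaced by
$$
c_*=[(\delta+\Delta)(1+\Delta)]^{1/2},
$$
and this version allows any norm in place of $\ell_q$ in Definition 1, in the noise bound and in (1). It uses convexity only, and it implies [7, Theorem 1] whenever $q\ge3$. Both claims are proved at the end of the Appendix. That an RIP in other norms gives stability with some constants is folklore [10].

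## III. COMPARISON WITH THE EARLIER PROOF

Three parts of the argument in [6], [7] become shorter or disappear.

1) *The blocks.* The partition of the error, the comparison of consecutive blocks and the sums of cross terms are replaced by one threshold and one test vector. The threshold, and the fact that a vector bounded in $\ell_1$ and $\ell_\infty$ can be traded for sparse vectors, come from Cai and Zhang [12]. Their convex decomposition is not needed, since only one linear functional has to be bounded.

2) *The duality mapping.* Its identities and the dual-norm estimate of the noise term are replaced by the fact that a convex function lies above its tangent plane. This also accounts for the smaller $C_0$.

3) *The imported lemma.* The two constants in (2) are the cases $\lambda=0$ and $\lambda=\frac12$ of the single inequality (12). The case $\lambda=0$ is the computation behind [6, Lemma 2]; see also [8, Lemma II.3]. The case $\lambda=\frac12$ is an $\ell_q$ analogue of the polarization step in [3].

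Two ingredients are retained. The first is the optimality inequality of Step 1, due to [4], [5]. The second is the classical smoothness inequality (11) [13], for which we include the standard second-derivative proof (see, e.g., [14]). We have not eliminated (11) from the proof of the original bound when $2\le q<3$.

## APPENDIX

*Proof of Theorem 1:* Put $s=aK$, $\mathbf h=\hat{\mathbf x}-\mathbf x$ and $f(\mathbf b)=\|\Phi\mathbf b\|_q/\mu$. Both $\mathbf x$ and $\hat{\mathbf x}$ are feasible, so $f(\mathbf h)\le2e/\mu$. Let $S$ index the $K+s$ entries of $\mathbf h$ of largest magnitude (all entries, if there are fewer). Write $\mathbf h=\mathbf u+\mathbf v$, with $\mathbf u$ supported on $S$ and $\mathbf v$ on $S^c$, and define $R\ge0$ by
$$
R^p=s^{\frac p2-1}\|\mathbf h_{T_0^c}\|_p^p .
$$
We may assume $\mathbf h\ne\mathbf 0$. By (3), $\delta<1$, so $f(\mathbf u)\ge\sqrt{1-\delta}\,\|\mathbf u\|_2>0$. Thus $f$ is differentiable at $\mathbf u$, and we set $\mathbf z=f(\mathbf u)\nabla f(\mathbf u)$.

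*Step 1 (optimality).* Minimality gives $\sum_i w_i^p(|\hat x_i|^p-|x_i|^p)\le0$. Bound the difference in parentheses below by $-|h_i|^p$ on $T_0$, and by $|h_i|^p-2|x_i|^p$ off $T_0$. Rearranging and adding $(1-w^p)\|\mathbf h_{\tilde T\setminus T_0}\|_p^p$ to both sides yields
$$
\|\mathbf h_{T_0^c}\|_p^p\le w^p\|\mathbf h_{T_0}\|_p^p+(1-w^p)\|\mathbf h_{T_0\triangle\tilde T}\|_p^p+2\tilde w,
$$
where $\triangle$ denotes symmetric difference. Here $|T_0|\le K\le s$ and $|T_0\triangle\tilde T|\le(1+\rho-2\alpha\rho)K\le K+s$. By Hölder's inequality and the choice of $S$, we have $\|\mathbf h_A\|_p^p\le|A|^{1-\frac p2}\|\mathbf u\|_2^p$ whenever $|A|\le K+s$. Therefore
$$
R^p\le\gamma\|\mathbf u\|_2^p+2s^{\frac p2-1}\tilde w. \tag{7}
$$

*Step 2 (one test vector).* Let $\theta=R/\sqrt s$, so that $\|\mathbf h_{T_0^c}\|_p^p=s\theta^p$. At most $s$ entries of $\mathbf h$ outside $T_0$ exceed $\theta$ in magnitude, hence at most $K+s$ in all. The choice of $S$ then gives $\|\mathbf v\|_\infty\le\theta$ and $\|\mathbf v\|_p^p\le s\theta^p$. Consequently,
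$$
\|\mathbf v\|_1\le s\theta,\qquad\|\mathbf v\|_2\le R. \tag{8}
$$
Let $V$ index the $s$ entries of $\mathbf z$ of largest magnitude outside $S$ (all of them, if there are fewer). Put $g_i=\theta\,\mathrm{sign}(z_i)$ on $V$ and $g_i=0$ elsewhere, so that $\|\mathbf g\|_2\le R$. Let $\sigma$ be the largest $|z_i|$ outside $S\cup V$, or $0$ if there is none. Since $|V|=s$ or $\sigma=0$,
$$
|\langle\mathbf z,\mathbf v\rangle|\le\sigma\|\mathbf v\|_1+\theta\sum_{i\in V}(|z_i|-\sigma)\le\langle\mathbf z,\mathbf g\rangle .
$$
By convexity, $f(\mathbf h)\ge f(\mathbf u)+\langle\nabla f(\mathbf u),\mathbf v\rangle$. Hence
$$
f(\mathbf u)\le\frac{2e}{\mu}+\frac{\langle\mathbf z,\mathbf g\rangle}{f(\mathbf u)}. \tag{9}
$$

*Step 3 (the isometry estimate).* We show that
$$
\langle\mathbf z,\mathbf g\rangle\le c\,\|\mathbf u\|_2\|\mathbf g\|_2. \tag{10}
$$
For any $\mathbf b$, put $\mathbf d=\Phi\mathbf b/\mu$, $\mathbf r(t)=\Phi(\mathbf u-t\mathbf b)/\mu$ and $\psi(t)=\sum_i|r_i(t)|^q$. If $\mathbf r$ never vanishes, then $2/q\le1$ and Hölder's inequality give
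$$
(\psi^{2/q})''\le\tfrac2q\,\psi^{\frac2q-1}\psi''=2(q-1)\|\mathbf r\|_q^{2-q}\sum_i|r_i|^{q-2}d_i^2\le2(q-1)\|\mathbf d\|_q^2 .
$$
If $\mathbf r(t_0)=\mathbf 0$, then $\psi^{2/q}=(t-t_0)^2\|\mathbf d\|_q^2$ and the same bound holds. By Taylor's formula,
$$
f(\mathbf u-\mathbf b)^2\le f(\mathbf u)^2-2\langle\mathbf z,\mathbf b\rangle+(q-1)f(\mathbf b)^2. \tag{11}
$$
Take $\mathbf b=\lambda\mathbf u+t\mathbf g$ with $t>0$. Homogeneity of $f$ gives $\langle\mathbf z,\mathbf u\rangle=f(\mathbf u)^2$, so
$$
2t\langle\mathbf z,\mathbf g\rangle\le(1-2\lambda)f(\mathbf u)^2+(q-1)f(\lambda\mathbf u+t\mathbf g)^2-f\big((1-\lambda)\mathbf u-t\mathbf g\big)^2. \tag{12}
$$
The vectors $\mathbf u$ and $\mathbf g$ have disjoint supports of sizes at most $K+s$ and $s$. By Definition 1, the right side of (12) is therefore at most
$$
\begin{aligned}
&(\delta+\Delta)\|\mathbf u\|_2^2+t^2\big(\delta'+\Delta+\bar q(1+\delta')\big)\|\mathbf g\|_2^2&&\text{for }\lambda=0,\\
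&2c''\big(\tfrac14\|\mathbf u\|_2^2+t^2\|\mathbf g\|_2^2\big)&&\text{for }\lambda=\tfrac12 .
\end{aligned}
$$
Dividing by $2t$ and taking the infimum over $t>0$ gives $c'\|\mathbf u\|_2\|\mathbf g\|_2$ and $c''\|\mathbf u\|_2\|\mathbf g\|_2$, respectively. This proves (10).

*Step 4 (conclusion).* Insert (10), $\|\mathbf g\|_2\le R$ and $f(\mathbf u)\ge\sqrt{1-\delta}\,\|\mathbf u\|_2$ into (9) to get
$$
\|\mathbf u\|_2\le E+\kappa R,\qquad\text{where}\quad E=\frac{2e}{\mu\sqrt{1-\delta}},\quad\kappa=\frac{c}{1-\delta}.
$$
The $p$th power is subadditive, so (7) gives $(1-\gamma\kappa^p)R^p\le\gamma E^p+2s^{\frac p2-1}\tilde w$. Condition (3) says that $\gamma\kappa^p<1$. Using $\|\mathbf v\|_2\le R$ from (8), we conclude that
$$
\|\mathbf h\|_2^p\le E^p+(1+\kappa^p)R^p\le\frac{(1+\gamma)E^p+2(1+\kappa^p)s^{\frac p2-1}\tilde w}{1-\gamma\kappa^p},
$$
which is (4) with the constants (5). $\blacksquare$

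*Proof of Remark 2:* For an arbitrary norm, let $\nabla f(\mathbf u)$ denote any subgradient of $f$ at $\mathbf u$. Steps 1, 2 and 4 are unchanged. Step 3 is replaced by convexity of $f^2$:
$$
2t\langle\mathbf z,\mathbf g\rangle\le f(\mathbf u+t\mathbf g)^2-f(\mathbf u)^2\le(\delta+\Delta)\|\mathbf u\|_2^2+t^2(1+\Delta)\|\mathbf g\|_2^2 .
$$
Dividing by $2t$ and taking the infimum over $t>0$ gives (10) with $c_*$ in place of $c$.

To compare with [7], we may assume $\delta\le\Delta$. Indeed, $\min\{\delta,\Delta\}$ is also a constant of order $(a+1)K$, and lowering $\delta$ only improves the condition and the bound in [7]. For $q\ge3$, (2) shows that $c_*\le c'$. Moreover,
$$
c_*^2\le2\Delta(1+\Delta)\le\tfrac14(1+3\Delta)(2+3\Delta),
$$
and the right side is at most the square of the second entry in (6). Hence $c_*\le c_q$. $\blacksquare$
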